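\documentclass{article}
\usepackage[utf8]{inputenc}
\usepackage{amsmath, amssymb, amsthm, fullpage}
\usepackage[round]{natbib}

\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\newtheorem{lemma}{Lemma}
\theoremstyle{definition}
\newtheorem{definition}{Definition}

\newcommand{\bbE}{\mathbb{E}}
\newcommand{\bbP}{\mathbb{P}}
\newcommand{\Var}{\mathrm{Var}}
\newcommand{\Cov}{\mathrm{Cov}}
\newcommand{\cS}{\mathcal{S}}
\newcommand{\cT}{\mathcal{T}}

\title{Optimal Bernoulli Trials without Covariance Matrices}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\maketitle

\begin{abstract}
When each of $n$ units must be treated with probability $1/2$, the variance of the IPW estimator is minimized by splitting the units into two groups with a knapsack problem and letting one coin decide which group is treated. This was shown by \cite{cytrynbaum2023} and again by \cite{morrison2024}, who used a characterization of the covariance matrices of Bernoulli vectors. We give a short, self-contained proof in which no covariance matrix appears. Once the treated set is fixed, the estimator is a sum of independent terms, and its bias is proportional to the imbalance that the knapsack problem minimizes. The same argument identifies every optimal design and shows that the shift-invariant version is never worse than matched pairs.
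\end{abstract}

\section{Introduction}
Suppose that an experimenter has recorded covariates $X_i$ for $n$ units and wants to estimate the average effect of a binary treatment. Every unit must have an even chance of being treated, but the assignments may depend on one another in any way. Which joint distribution gives the most accurate inverse propensity weighting (IPW) estimate?

The answer depends on the index $g_i = \bbE[Y_i(1) + Y_i(0) \mid X_i]$. \cite{bai2022} showed that the best stratified design pairs units with adjacent values of $g_i$. Over all designs, it is optimal to form two groups whose totals of $g_i$ are as close as possible and to treat one of them at random. This is the main theorem of \cite{morrison2024}. They attribute an equivalent Max-Cut formulation to Theorem 4.5 of \cite{cytrynbaum2023}, and we rely on their account of that version of the paper.

The proof of \cite{morrison2024} first averages over the design, which reduces the problem to minimizing $g^{\top}\Sigma g$ over the covariance matrices $\Sigma$ that a design can have. To get back from matrices to assignments, it invokes the theorem of \cite{huber2019} that each such $\Sigma$ is a mixture of covariance matrices of two-point distributions. In this note, we work with individual assignments from the start, so that neither passage is needed. The only facts used are that variances of independent terms add and that mean squared error is variance plus squared bias.

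The ingredients have a history. The bias given the assignment is the \textit{ex-post bias} of \cite{bai2022}, and our Lemma \ref{lemma:fixed} is in substance the conditional calculation behind Bai's variance decomposition. The principle that a random assignment cannot beat the best fixed one is central to \cite{kasy2016}. Randomizing between a best-balanced assignment and its mirror image appears in \cite{kallus2018}, and in \cite{kapelner2024} for the same index $g$ with groups of equal size. More recently, Proposition 2.3 of \cite{cytrynbaum2026} expresses the unconditional excess variance of a design as a mean squared imbalance, an analog of \eqref{eq:identity} below. Our contribution is a more economical arrangement of these ideas into a complete proof.

Section \ref{sec:setup} fixes the model and the class of designs. Section \ref{ssec:opt} states the theorem and compares our argument with earlier ones, and Section \ref{ssec:shift} treats groups of equal size. The proof of the theorem is in Appendix \ref{sec:proofs}.

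\section{Setup}\label{sec:setup}
Unit $i \in [n] = \{1, \ldots, n\}$ has covariates $X_i$ and potential outcomes $Y_i(1)$ and $Y_i(0)$. The triples $(Y_i(1), Y_i(0), X_i)$ are IID, so the units remain independent given $X = (X_1, \ldots, X_n)$. For $z \in \{0,1\}$, let $\mu_z(X_i)$ and $\sigma_z^2(X_i)$ be the mean and variance of $Y_i(z)$ given $X_i$, both assumed finite. Put
$$\tau(X_i) = \mu_1(X_i) - \mu_0(X_i) \quad\text{and}\quad g_i = \mu_1(X_i) + \mu_0(X_i).$$
The estimand is $\tau_n = n^{-1}\sum_{i=1}^n \tau(X_i)$. We describe an assignment $Z \in \{0,1\}^n$ by its treated set $\cT = \{i : Z_i = 1\}$.

\begin{definition}\label{def:design}
A \textit{correlated Bernoulli design} is a random set $\cT \subseteq [n]$ that, given $X$, is independent of the collection of all potential outcomes and satisfies $\bbP(i \in \cT \mid X) = 1/2$ for every $i$.
\end{definition}

These are the designs of \cite{morrison2024}, in which the experimenter sees only the covariates.\footnote{They display the independence condition one unit at a time, but their proof uses the joint form, which is necessary. Take $n = 2$, no covariates, and $Y_i(1) = Y_i(0) = \varepsilon_i$ for independent fair signs $\varepsilon_i$. If $2Z_1 - 1 = \varepsilon_2$ and $2Z_2 - 1 = -\varepsilon_1$, then each $Z_i$ is independent of its own unit's outcomes. Yet $\hat{\tau}_n$ is identically zero, while the right side of \eqref{eq:optimal-variance} equals $2$.} We do not require $\cT$ to have a fixed size, or to have the same distribution as its complement.

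For $T \subseteq [n]$, define
$$\hat{\tau}_n(T) = \frac{2}{n}\Biggl(\,\sum_{i \in T} Y_i(1) - \sum_{i \in T^c} Y_i(0)\Biggr) \quad\text{and}\quad \Delta(T) = \sum_{i \in T} g_i - \sum_{i \in T^c} g_i.$$
We call $\Delta(T)$ the \textit{imbalance} of $T$. The IPW estimator \citep{horvitz1952} is $\hat{\tau}_n = \hat{\tau}_n(\cT)$, and the goal is to choose the design that minimizes $\Var(\hat{\tau}_n \mid X)$.

\section{Design construction}
\subsection{Optimal treated sets}\label{ssec:opt}
We first record how the estimator behaves when the treated set is not random.

\begin{lemma}\label{lemma:fixed}
For every fixed $T \subseteq [n]$,
$$\bbE[\hat{\tau}_n(T) \mid X] = \tau_n + \frac{\Delta(T)}{n} \quad\text{and}\quad \Var(\hat{\tau}_n(T) \mid X) = \frac{4}{n^2}\Biggl(\,\sum_{i \in T} \sigma_1^2(X_i) + \sum_{i \in T^c} \sigma_0^2(X_i)\Biggr).$$
\end{lemma}

The variance in Lemma \ref{lemma:fixed} depends on $T$, but it does so one unit at a time, so its average is the same for all of our designs. Only the squared bias is left for a design to control. This leads to Theorem 1 of \cite{morrison2024}, to which we add the case of equality.

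\begin{theorem}\label{thm:main}
Let $\cS$ be any solution of the knapsack problem
\begin{equation}\label{eq:knapsack}
\max_{S \subseteq [n]} \ \sum_{i \in S} g_i \quad\text{subject to}\quad \sum_{i \in S} g_i \leq \frac{1}{2}\sum_{i=1}^n g_i,
\end{equation}
and let one fair coin decide whether the treated set is $\cS$ or $\cS^c$. This design minimizes $\Var(\hat{\tau}_n \mid X)$ over all correlated Bernoulli designs, and the minimum is
\begin{equation}\label{eq:optimal-variance}
\Var(\hat{\tau}_n \mid X) = \frac{2}{n^2}\sum_{i=1}^n \bigl(\sigma_1^2(X_i) + \sigma_0^2(X_i)\bigr) + \frac{1}{n^2}\Biggl(\,\sum_{i \in \cS} g_i - \sum_{i \in \cS^c} g_i\Biggr)^2.
\end{equation}
A correlated Bernoulli design $\cT$ attains the minimum if and only if $\bbP(|\Delta(\cT)| = |\Delta(\cS)| \mid X) = 1$.
\end{theorem}

The $g_i$ may have either sign, $n$ may be odd, and $\cS$ may be empty or all of $[n]$. Problem \eqref{eq:knapsack} always has a solution, because at least one of any two complementary sets is feasible. When $\Delta(\cS) = 0$, Lemma \ref{lemma:fixed} also shows that the optimal design has no ex-post bias, which is Proposition 1 of \cite{morrison2024}.

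Compared with their proof, ours does without the reduction to $g^{\top}\Sigma g$, the theorem of \cite{huber2019}, the linear program in $2^n$ mixture weights, and the covariance calculation for two-point distributions. Unbiasedness, which they verify separately, comes from the same lemma as the variance.

One can also assemble a proof by applying the averaging principle of \cite{kasy2016} to a known variance formula. Our saving over such proofs is smaller, and it lies in the derivation of the formula. The route through \cite{bai2022} converts the ex-post bias into a quadratic form in $\Sigma$, which must then be converted back into a mean square. The route through \cite{cytrynbaum2026} splits the error into a part involving $Y_i(1) - Y_i(0)$ and a part involving $Y_i(1) + Y_i(0)$. One must check that the parts are uncorrelated and then cancel the terms in $\Cov(Y_i(1), Y_i(0) \mid X_i)$ from their variances. With $T$ fixed, each unit contributes only one potential outcome, so these cross terms never arise.

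\subsection{Shift invariance}\label{ssec:shift}
Adding a constant to all outcomes leaves $\Delta(T)$ unchanged when $|T| = n/2$. For this reason, \cite{morrison2024} also study \eqref{eq:knapsack} with that constraint. Their Theorem 2 compares the resulting design with matched pairs, using an inductive construction. The comparison follows directly from the proof of Theorem \ref{thm:main}.

\begin{proposition}\label{prop:balanced}
Let $n$ be even, and let $\cS$ solve \eqref{eq:knapsack} under the added constraint $|S| = n/2$. A fair choice between $\cS$ and $\cS^c$ minimizes $\Var(\hat{\tau}_n \mid X)$ over the correlated Bernoulli designs that always treat $n/2$ units. Moreover, with $g_{(1)} \leq \cdots \leq g_{(n)}$ the sorted indices,
$$\Delta(\cS)^2 \leq \sum_{k=1}^{n/2} \bigl(g_{(2k)} - g_{(2k-1)}\bigr)^2.$$
\end{proposition}

\begin{proof}
Sets of size $n/2$ are closed under complementation, so the argument for \eqref{eq:pointwise} below gives $\Delta(T)^2 \geq \Delta(\cS)^2$ whenever $|T| = n/2$. Optimality then follows from \eqref{eq:identity}. The matched-pair design treats $n/2$ units and has $\Delta(\cT) = \sum_k \pm (g_{(2k)} - g_{(2k-1)})$ with independent fair signs. The right side of the stated inequality is therefore $\bbE[\Delta(\cT)^2 \mid X]$, which is at least $\Delta(\cS)^2$.
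\end{proof}

\appendix
\section{Proofs}\label{sec:proofs}
All statements in this appendix are conditional on $X$.

\begin{proof}[\bf Proof of Lemma \ref{lemma:fixed}]
The variable $n\hat{\tau}_n(T)$ is a sum of independent terms, one for each unit. For $i \in T$ the term is $2Y_i(1)$, with mean $\tau(X_i) + g_i$ and variance $4\sigma_1^2(X_i)$. For $i \in T^c$ it is $-2Y_i(0)$, with mean $\tau(X_i) - g_i$ and variance $4\sigma_0^2(X_i)$. Adding the means and adding the variances gives the two formulas.
\end{proof}

\begin{proof}[\bf Proof of Theorem \ref{thm:main}]
Take any correlated Bernoulli design $\cT$. It is independent of the outcomes, so Lemma \ref{lemma:fixed} gives the bias and variance of $\hat{\tau}_n$ given $\cT$. Each unit lies in $\cT$ with probability $1/2$. Hence the bias $\Delta(\cT)/n$ averages to zero, so that $\Var(\hat{\tau}_n \mid X)$ is the mean squared error. Averaging variance plus squared bias over $\cT$ then gives
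\begin{equation}\label{eq:identity}
\Var(\hat{\tau}_n \mid X) = \frac{2}{n^2}\sum_{i=1}^n \bigl(\sigma_1^2(X_i) + \sigma_0^2(X_i)\bigr) + \frac{1}{n^2}\,\bbE[\Delta(\cT)^2 \mid X].
\end{equation}
Since $\Delta(S) = 2\sum_{i \in S} g_i - \sum_{i=1}^n g_i$, problem \eqref{eq:knapsack} asks for the largest nonpositive value of $\Delta$. For any $T$, the number $-|\Delta(T)|$ is a nonpositive value of $\Delta$, because $\Delta(T^c) = -\Delta(T)$. Thus $-|\Delta(T)| \leq \Delta(\cS) \leq 0$, and so
\begin{equation}\label{eq:pointwise}
\Delta(T)^2 \geq \Delta(\cS)^2 \quad\text{for every } T \subseteq [n].
\end{equation}
Therefore \eqref{eq:identity} is at least the right side of \eqref{eq:optimal-variance}, with equality exactly when $|\Delta(\cT)| = |\Delta(\cS)|$ almost surely. A fair choice between $\cS$ and $\cS^c$ meets this condition and treats each unit with probability $1/2$.
\end{proof}

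\end{document}
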